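\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Multilevel splitting in a random planar medium:\\ the cost of fixed, equalised and on-the-fly thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} {\small We determine how the efficiency of splitting depends on the information used to shape the thresholds, in one planar model. A walk advances or stays at each of $M$ steps, with independent uniform probabilities attached to the space-time cells, and the rare event is a mean speed of at least $v\in(1/2,1)$. Its probability $p$ satisfies $\log(1/p)\asymp M$. Efficiency is measured by the number of simulated transitions times the relative variance. For splitting with Russian roulette and an importance function whose profile on each level is fixed in advance, the best value in a typical medium is $\exp(M^{1/3+o(1)})$, even with optimal replication numbers. When both factors are averaged over the medium, the best value is $M^{8/3+o(1)}$ for thresholds deformed to a prescribed occupancy measure, and of order $M^2$ when the whole medium is known. Among all algorithms that decide the thresholds on the fly, from the part of the medium already crossed, it is $M^{\kappa+o(1)}$. Here $\kappa=(10-8\zeta)/3$, where $\zeta$ is the Brownian pursuit exponent of order one half, and $7/3\le\kappa\le 8/3-1/(3\pi)$. Thus uniform occupancy restores a polynomial cost, but it is not the best rule available on the fly.}

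\medskip
\noindent\textbf{Keywords:} {\small splitting; rare event probability estimation; importance function; random environment; KPZ exponents; Brownian pursuit}

\section{Introduction}

Splitting estimates a small probability $p$ by duplicating the simulated particles that progress towards the rare event. Progress is measured by an importance function, whose level sets are the thresholds. With ideal thresholds, a given relative accuracy costs about $\log^2(1/p)$ transitions, against $1/p$ for crude Monte Carlo. In dimension one, only the positions of the thresholds and the replication numbers have to be chosen. From dimension two on, one must also choose their shape.

\citet{LL16} isolate the effect of this choice. They partition the thresholds into cells and split the variance into a one-dimensional term and a shape term, which vanishes for iso-probability thresholds. As these are unknown, they experiment in the plane with deformations that make the occupancy measure uniform. They conclude by asking for an algorithm that decides the thresholds on the fly in dimension two or more. The algorithm of \citet{CG07} does so for the positions only. Three questions follow. How much is lost if the shapes are fixed in advance? Is uniform occupancy the right target? Can thresholds decided on the fly be as good as the ideal ones?

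The available theory works mostly on the logarithmic scale. \citet{GHSZ98} show that thresholds must be consistent with large deviations. \citet{DD09} obtain a cost $p^{-o(1)}$ from subsolutions, and \citet{CMR22} compute the exponential loss caused by a given shape. Logarithmic efficiency is also the criterion of \citet{Sp15} for importance sampling in random environments. Polynomial bounds in $\log(1/p)$ are known for particular models, such as Jackson networks \citep{BLS11}. Equalising the occupancy of cells is the principle of weighted ensemble \citep{HK96}, whose optimal allocation is known when the dynamics are known \citep{Ar18,WAS20}. These results do not answer the three questions.

In this paper we answer them for a planar chain drawn at random: each cell has two successors, and its transition probability is uniform on $[0,1]$. There are $M$ levels and $\log(1/p)\asymp M$. The smallest product of cost and relative variance is as follows.
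\begin{center}
\begin{tabular}{lll}
\hline
Thresholds & Cost $\times$ relative variance & \\
\hline
shape fixed in advance & $\exp(M^{1/3+o(1)})$ & Theorem \ref{th:fixed}\\
deformed to a prescribed occupancy & $M^{8/3+o(1)}$ & Theorem \ref{th:fly}(i)\\
decided on the fly & $M^{\kappa+o(1)}$, \ $2.33<\kappa<2.57$ & Theorem \ref{th:fly}(ii)\\
chosen knowing the whole medium & $\asymp M^2$ & Proposition \ref{prop:opt}\\
\hline
\end{tabular}
\end{center}
The first line concerns splitting with Russian roulette and holds with probability tending to one. In the other lines both factors are averaged over the medium. The cost counts simulated transitions, and not the work of designing the thresholds.

In particular, the thresholds given by the large deviation rate function are logarithmically efficient, and yet they grossly underestimate $p$ at any budget polynomial in $\log(1/p)$. Uniform occupancy removes this defect. It is not optimal, because the crossed part of the medium carries information, at every scale, on where the successful trajectories will pass. The exponent $\kappa$ measures the value of this information.

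The model is the Beta random walk of \citet{BC17}, who found its rate function and the fluctuations of order $M^{1/3}$ of $\log p$. Its stationary structure and the wandering exponent $2/3$ are studied by \citet{BRS19}. We borrow several methods from the study of solvable growth models: the moment identity of \citet{Ra00} and \citet{EJS23} (see also \citealp{LS23}), comparison with stationary solutions \citep{CP15}, and the two-sided random walk bound of \citet{BBS20} and \citet{BS22}. We prove the versions that we need. The lower bound on the fly rests on a resampling formula, inspired by the Pitman-type transforms of \citet{OY01} and by the Gibbs resampling of \citet{CH14}.

Sections \ref{sec:model}--\ref{sec:opt} present, analyse and optimise the algorithm. Sections \ref{sec:fixed} and \ref{sec:fly} contain the main results, on fixed shapes and on shapes decided on the fly. Section \ref{sec:concl} concludes. The tools and all the proofs are in the appendices.

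\section{Multilevel splitting in a random medium}\label{sec:model}

\subsection{Definition of the medium and related tools}

The medium is a family $(\omega_{k,x})_{k\ge0,\,x\in\Z}$ of independent uniform variables on $[0,1]$. We write $\PP,\EE$ for its law, and $\mathbb P,\mathbb E,\Var$ for the randomness of the simulation in a given medium. The chain $X$ starts from $X_0=0$ and has transitions
\[
P_{k+1}(x,x+1)=\omega_{k,x},\qquad P_{k+1}(x,x)=1-\omega_{k,x}.
\]
Fix $v\in(1/2,1)$, put $m=\lceil vM\rceil$ and let
\[
p=\mathbb P(X_M\ge m).
\]
The \emph{cells} are the pairs $(k,x)$ with $0\le x\le k<M$, and $k$ is the \emph{level} of the cell. Sums without indices run over all cells. The medium crossed before level $k$ generates the $\sigma$-field $\cF_k=\sigma(\omega_{j,\cdot}:j<k)$. All asymptotics are for $M\to\infty$ with $v$ fixed.

\paragraph{Measures $\gamma_k$ and functions $f_k$} As in \citet{LL16}, set
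\[
\gamma_k(x)=\mathbb P(X_k=x),\qquad f_k(x)=\mathbb P(X_M\ge m\mid X_k=x),\qquad
\Gamma_{k}(f)=P_{k}(f^2)-(P_{k}f)^2 .
\]
Then $\gamma_k(f_k)=p$, and $\pi_k(x)=\gamma_k(x)f_k(x)/p$ is the law of $X_k$ given the rare event. We also define nonnegative numbers $\sigma_k(x)$ and $\tau_k(x)$ by
\[
\sigma_k(x)^2=\frac{\gamma_k(x)^2\,\Gamma_{k+1}(f_{k+1})(x)}{p^2},\qquad
\tau_k(x)^2=\sigma_k(x)^2+\pi_k(x)^2 .
\]

\subsection{Multilevel splitting algorithms}

By an \emph{algorithm} we mean any procedure of the following form.
\begin{description}
\item[Initialization:] One particle of weight $1$ is placed at $0$.
\item[Step $k$ $(0\le k<M)$:] The weighted particles are replaced by a finite random family of particles with positive weights. The rule is arbitrary, provided that the total weight in each cell is preserved in conditional expectation. The new particles then make independent transitions according to $P_{k+1}$.
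\item[Final step:] The estimator $\widehat p$ is the total weight in $[m,\infty)$.
\end{description}
The \emph{occupancy} $n_k(x)$ is the mean number, in the given medium, of particles that make a transition from $(k,x)$.

The basic example is the \emph{branching algorithm} with importance function $h_k(x)>0$. If the cell $(k,x)$ holds total weight $W$, its particles are replaced by $\lfloor Wh_k(x)+\xi\rfloor$ particles of weight $1/h_k(x)$, where $\xi$ is a fresh uniform variable on $[0,1]$. The thresholds are the level curves of $h$ in the plane. Particles are split when $h$ increases and undergo Russian roulette when it decreases. The occupancy is $n_k=h_k\gamma_k$, so any positive occupancy can be realised. Changing $h$ conjugates the mean offspring matrices by diagonal matrices, which is also how \citet[Section 6]{LL16} model a deformation of the thresholds.

\section{Algorithm analysis}\label{sec:analysis}

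The cost, the relative variance and the averaged work of an algorithm are
\[
\cC=\sum n_k(x),\qquad \cV=\frac{\Var(\widehat p)}{p^2},\qquad \cW=\EE[\cC]\;\EE[\cV].
\]
Both $\cC\cV$ and $\cW$ are unchanged when independent runs are averaged. The following bounds are of a standard type; compare \citet{LL16} and \citet{Ar18}.

\begin{prop}\label{prop:var}
Every algorithm is unbiased and satisfies $\cV\ge\sum\sigma_k(x)^2/n_k(x)$. The branching algorithm satisfies $\cV\le\sum\tau_k(x)^2/n_k(x)$. Moreover, $\sum\sigma_k(x)\ge\log(1/p)$.
\end{prop}

Designing the thresholds thus amounts to predicting where $\sigma_k$ is large.

\section{Algorithm optimisation}\label{sec:opt}

When the whole medium may be used, the disorder does not change the classical order $\log^2(1/p)$.

\begin{prop}\label{prop:opt}
There is $c=c(v)>0$ such that every algorithm satisfies $\cW\ge cM^2$. For $M\ge2$ and $N>0$, the branching algorithm with occupancy $N(\tau_k(x)+M^{-2})$ satisfies $\cW\le5M^2$.
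\end{prop}

Any larger order found below is therefore due to the shape of the thresholds.

\section{Sensitivity analysis: thresholds of fixed shape}\label{sec:fixed}

Let $\phi_k(x)>0$ be deterministic. It may depend on $M$, on $v$ and on the law of the medium. An algorithm has \emph{shape} $\phi$ if
\[
n_k(x)=r_k\,\phi_k(x)\,\gamma_k(x)
\]
for some numbers $r_k>0$. This is the case of the branching algorithm with $h_k=r_k\phi_k$. The $r_k$ are the cumulated replication numbers, and they may depend on the whole medium.

The large deviation design belongs to this class. The rate function is $I(v)=1-2\sqrt{v(1-v)}$. Define $\lambda,\theta>0$ by
\begin{equation}\label{eq:lambda}
\frac{(\lambda+1)^2}{\lambda^2+(\lambda+1)^2}=v,\qquad \theta=\frac1\lambda+\frac1{\lambda+1}.
\end{equation}
Then $\theta=I'(v)$ and $1/\lambda=\theta v-I(v)$, so the usual affine subsolution gives
\begin{equation}\label{eq:LD}
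h_k(x)=N\exp(\theta x-k/\lambda),\qquad N>0.
\end{equation}

\begin{theorem}\label{th:fixed}
Let $0<\eps<1/3$ and $H=M^{1/3-\eps}$.
\begin{itemize}
\item[(i)] For every $\phi$ there is a set of media of probability $1-o(1)$, uniformly in $\phi$, on which every algorithm of shape $\phi$ satisfies $\cC\cV\ge e^H$. On the same set,
\[
\cC\le e^H\quad\text{implies}\quad \mathbb P\big(\widehat p\ge e^{-H}p\big)\le 2Me^{-H}.
\]
\item[(ii)] With $\PP$-probability $1-o(1)$, the branching algorithm \eqref{eq:LD} satisfies $\cC\cV\le\exp(M^{1/3}\log^8M)$.
\end{itemize}
\end{theorem}

The second statement in (i) shows that the large variance reflects a real failure. Below the stretched exponential budget, almost every run returns a negligible fraction of $p$.

\begin{rem}
Splitting at the first hitting times of nested sets, without roulette, produces weights that depend on the whole path. In general such an algorithm has no shape in the above sense, and Theorem \ref{th:fixed} does not apply to it. If its sets and replication numbers are deterministic, the on-the-fly lower bounds of the next section do apply.
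\end{rem}

\section{Sensitivity analysis: thresholds decided on the fly}\label{sec:fly}

An algorithm works \emph{on the fly} if $n_k$ is $\cF_k$-measurable for every $k$. This holds whenever the rule at each step depends only on the history of the particles and on the crossed medium. It includes every adaptive algorithm of Section \ref{sec:model} that learns about the medium only from its own transitions.

An algorithm has \emph{prescribed occupancy} if the $n_k(x)$ are deterministic. For the branching algorithm, this means deforming the thresholds according to $h_k=n_k/\gamma_k$. Uniform occupancy is a special case.

\subsection{The pursuit exponent}

Let $B,B'$ be independent standard Brownian motions and set
\[
Z_t=P\big(B_u+B'_u\le1\text{ for all }u\le t\ \big|\ B\big).
\]
For integer $q$, $E[Z_t^q]$ is the probability that a Brownian prey escapes $q$ Brownian pursuers up to time $t$ \citep{BG91}. The almost sure decay of $Z_t$ is studied by \citet{MM18}. We need the order $q=1/2$.

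\begin{prop}\label{prop:zeta}
For each $q>0$ there is $\zeta(q)\in[0,\infty)$ such that $E[Z_t^q]=t^{-\zeta(q)+o(1)}$. We have $\zeta(1)=1/2$, $\zeta(2)=3/4$ and
\[
\frac14+\frac1{8\pi}\le\zeta(1/2)\le\frac38 .
\]
\end{prop}

Consequently
\[
\kappa:=\frac{10-8\,\zeta(1/2)}3\in\Big[\frac73,\ \frac83-\frac1{3\pi}\Big].
\]

\subsection{Is uniform occupancy optimal?}

\begin{theorem}\label{th:fly}
Let $N>0$.
\begin{itemize}
\item[(i)] The infimum of $\cW$ over algorithms with prescribed occupancy is $M^{8/3+o(1)}$. This order is attained by the branching algorithm with $n_k(x)=N$ for $|x-vk|\le M^{2/3}\log^2M$ and $n_k(x)=N/M$ elsewhere.
\item[(ii)] The infimum of $\cW$ over on-the-fly algorithms is $M^{\kappa+o(1)}$. This order is attained by the branching algorithm with
\begin{equation}\label{eq:best}
n_k(x)=N\Big(\EE\big[\tau_k(x)^2\mid\cF_k\big]^{1/2}+M^{-2}\Big).
\end{equation}
\end{itemize}
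\end{theorem}

The rule \eqref{eq:best} depends on the medium only through $\gamma_k$. It thus uses the same observations as the uniform rule, and it is better by a power of $M$. It remains worse than the optimum of Section \ref{sec:opt} by another power of $M$.

The mechanism is the following. On a middle level, $\sigma_k$ is concentrated on few cells, placed at random among about $M^{2/3}$. The position of these cells, given the past, has a multifractal law.

\begin{prop}\label{prop:spectrum}
For $0<q\le1$, uniformly in $M/3\le k\le2M/3$,
\[
\sum_x\EE\Big[\EE\big[\sigma_k(x)^2\mid\cF_k\big]^q\Big]=M^{\frac23(1-2\zeta(q))+o(1)} .
\]
\end{prop}

Finally, a polynomial loss persists when exceptional media are disregarded.

\begin{prop}\label{prop:typical}
Let $\eps>0$ and let $\cC_0=\cC_0(M)>0$ be a deterministic budget. For any on-the-fly algorithm,
\[
\PP\big(\cC\le\cC_0\ \text{ and }\ \cC_0\cV\le M^{7/3-\eps}\big)\to0 .
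\]
For prescribed occupancy, the same holds with $8/3$ in place of $7/3$.
\end{prop}

\section{Conclusion and perspectives}\label{sec:concl}

In the medium studied here, no shape chosen in advance gives splitting with roulette a cost polynomial in $\log(1/p)$. Deforming the thresholds to a uniform occupancy does. The best deformation available on the fly is strictly better, and it is strictly worse than the optimum in a known medium.

Our proofs use the exact solvability of the model. We expect the same exponents in other planar media with short-range disorder, but we have not proved this. The value of $\zeta(1/2)$ is not determined here. For a typical medium, rather than on average, we only place the on-the-fly exponent between $7/3$ and $\kappa$. Algorithms that use a pilot run through the whole medium are outside the on-the-fly class. It would be interesting to find the size of pilot run needed to reach the order $M^2$.

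\appendix

\section{The averaging equation}\label{app:avg}

From now on $M$ is large. Constants $c,C>0$ depend only on $v$ and on parameters declared fixed. A quantity is \emph{negligible} if it is $O(M^{-r})$ for every $r$, uniformly in the indices involved. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

We use Bernstein's inequality and two other standard facts.
\begin{itemize}
\item[(KMT)] Consider centred random walks $S$ whose steps have a uniformly bounded exponential moment and variance $s^2$ bounded below. Each can be coupled with a Brownian motion so that $P(\max_{j\le n}|S_j-sB_j|>C\log n+z)\le Ce^{-cz}$ for $z\ge0$ \citep{KMT76,Sa84}.
\item[(CM)] If $\psi(0)=0$, $\int\dot\psi^2\le K$ and $0<\eta<1$, then $P(B+\psi\in A)\le C_{K,\eta}P(B\in A)^{1-\eta}$ for every event $A$. This is the Cameron--Martin formula combined with H\"older's inequality.
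\end{itemize}

Given independent uniform weights $\omega_n(y)$, a \emph{solution} is an array $g_n(y)$, $n\ge0$, $y\in\Z$, such that
\begin{equation}\label{eq:avg}
g_{n+1}(y)=\omega_n(y)g_n(y-1)+(1-\omega_n(y))g_n(y).
\end{equation}
The \emph{step solution} $u$ starts from $u_0=\1_{y\le0}$. It is nonincreasing in $y$, equals $1$ for $y\le0$, and is positive exactly for $y\le n$. Both
\begin{equation}\label{eq:dual}
(k,x)\mapsto\mathbb P(X_k\ge x)\qquad\text{and}\qquad(n,y)\mapsto f_{M-n}(m-y)
\end{equation}
are step solutions, for suitably relabelled weights.

We shall use the following \emph{monotonicity principle}. Let $g,\bar g\ge0$ be solutions. Suppose that the support of $\bar g_0$ is $\Z$ or a left half-line, and that it contains the support of $g_0$. If $g_0/\bar g_0$ is monotone, then $g_n/\bar g_n$ is monotone in the same direction on $\{\bar g_n>0\}$. Indeed, the quotient at $(n+1,y)$ is a convex combination of its defined values at $(n,y-1)$ and $(n,y)$.

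\subsection{Stationary solutions}

If $W\sim\Be(a,b)$ and $Z\sim\Be(c,a+b)$ are independent, then
\begin{equation}\label{eq:beta}
W+(1-W)Z\sim\Be(a+c,b)\quad\text{and}\quad\frac{Z}{W+(1-W)Z}\sim\Be(c,a)\quad\text{are independent.}
\end{equation}
To see this, write $W=G_a/(G_a+G_b)$ and $Z=G_c/(G_a+G_b+G_c)$ with independent gamma variables. In particular, the product of independent $\Be(a+c,b)$ and $\Be(c,a)$ variables is $\Be(c,a+b)$.

For a positive solution $U$, its \emph{ratios} are $\rho_n(y)=U_n(y)/U_n(y-1)$. Let $U^{a,b}$ be the solution with $U_0(0)=1$ whose initial ratios are independent of each other and of the weights, with law $\Be(a,2)$ for $y\le0$ and $\Be(b,2)$ for $y\ge1$. Write $U^t=U^{t,t}$. Minus the logarithm of a $\Be(t,2)$ variable has mean and variance
\[
\theta(t)=\frac1t+\frac1{t+1},\qquad \varsigma(t)^2=\frac1{t^2}+\frac1{(t+1)^2}.
\]
Put $\mathsf v(t)=1/(t^2\varsigma(t)^2)$. The functions $\theta(\cdot)$ and $\mathsf v(\cdot)$ have negative derivatives, and \eqref{eq:lambda} says that $\mathsf v(\lambda)=v$ and $\theta(\lambda)=\theta$. We write $\varsigma=\varsigma(\lambda)$ and $\nabla g(y)=g(y)-g(y-1)$.

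For $U=U^t$ let $V=1/U$. Define the dual weights, and the transform of a solution $g$, by
\[
\check\omega_n(y)=\frac{V_n(y-1)-V_{n+1}(y-1)}{\nabla V_{n+1}(y)},\qquad
(Dg)_n=\frac{\nabla(g_nV_n)}{\nabla V_n}.
\]

\begin{lemma}\label{lem:burke}
Let $U=U^t$.
\begin{itemize}
\item[(i)] For each $n$, the variables $\rho_n(y)$ and $\check\omega_j(y)$, $j<n$, $y\in\Z$, are independent. They are $\Be(t,2)$ and uniform respectively.
\item[(ii)] For fixed $y$, the variables $U_j(y)/U_{j+1}(y)$, $j\ge0$, are independent $\Be(t,1)$.
\item[(iii)] If $g$ is a solution, then $Dg$ is a solution for the weights $\check\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:beta}, the variables $\mathsf a(y)=U_1(y)/U_0(y-1)\sim\Be(t+1,1)$ and $\mathsf b(y)=U_0(y)/U_1(y)\sim\Be(t,1)$ are all independent. We have
\[
\rho_1(y)=\mathsf a(y)\mathsf b(y-1),\qquad \check\omega_0(y)=\frac{1/\mathsf b(y-1)-1}{1/\rho_1(y)-1}.
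\]
The pair $(\rho_1(y),\mathsf b(y-1))$ has density $t(t+1)r^tb^{-2}$ on $0<r<b<1$. Hence $\rho_1(y)\sim\Be(t,2)$, and $\check\omega_0(y)$ is uniform and independent of it. Induction gives (i). Next, $\mathsf b(y)$ is independent of $(\rho_1(z))_{z\le y}$. Together with later weights, these ratios determine the later variables in (ii). This gives (ii).

The arrays $1$, $g$ and $U$ satisfy the same relation \eqref{eq:avg}. Therefore the point $(V,gV)$ at $(n+1,y)$ lies on the segment joining the points at $(n,y-1)$ and $(n,y)$. So $(Dg)_{n+1}(y)$ is the mean slope, over $[V_{n+1}(y-1),V_{n+1}(y)]$, of the polygonal line through the points of time $n$. This slope is $(Dg)_n(y-1)$ to the left of $V_n(y-1)$ and $(Dg)_n(y)$ to its right. This is (iii).
\end{proof}

\begin{lemma}\label{lem:two}
For $t<t'$, one can construct $U^t$ and $U^{t'}$ with the same weights so that, for all $n$ and $x$, the ratios of $U_n^{t'}$ at $y\le x$ are independent of the ratios of $U^t_n$ at $y>x$.
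\end{lemma}

\begin{proof}
Let $U=U^t$. Let $g$ be a solution for the weights $\check\omega$, with fresh independent $\Be(t',2)$ initial ratios. By Lemma \ref{lem:burke}(i), at each time the ratios $\rho^g$ of $g$ are i.i.d.\ $\Be(t',2)$ and independent of the ratios $\rho$ of $U$. Set
\[
U'_n(y)=U_n(y)\sum_{z\le y}g_n(z)\nabla V_n(z).
\]
The series converges because $\theta(t')<\theta(t)$. By Lemma \ref{lem:burke}(iii), the solution started from $U_0'$ has transform $g$. Its quotient by $U$ is an average of finitely many initial values, so it tends to $0$ at $-\infty$. This solution is therefore $U'$.

At a fixed time put $\xi(y)=g(y)/U'(y)$ and $Z=\xi(y-1)\rho^g(y)$. Then
\[
\frac{U'(y)}{U'(y-1)}=\rho(y)+(1-\rho(y))Z,\qquad \xi(y)=\frac Z{\rho(y)+(1-\rho(y))Z}.
\]
Thus $1/\xi$ obeys an affine recursion whose multiplier $\rho/\rho^g$ has negative mean logarithm. Its stationary law is unique, and by \eqref{eq:beta} it corresponds to $\xi\sim\Be(t'-t,t)$. By \eqref{eq:beta} again, the ratio of $U'$ at $y$ is $\Be(t',2)$ and independent of $\xi(y)$, hence of all ratios to its right. So $U'/U'_0(0)$ is a version of $U^{t'}$. Its ratios at $y\le x$ are functions of $(\rho(y),\rho^g(y))_{y\le x}$.
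\end{proof}

\subsection{Comparison with the step solution}

Set $F_{n,y}(t)=n/t-y\theta(t)$, so that $F_{n,y}'(t)=\varsigma(t)^2(y-n\mathsf v(t))$. For $y\ge0$ and $a,b>0$,
\begin{equation}\label{eq:EJS}
\EE\big[U_n^{a,b}(y)^{a-b}\big]=\exp\int_b^aF_{n,y}(t)\,dt .
\end{equation}
Indeed, write $U_n(y)=U_0(y)\cdot U_n(y)/U_0(y)$. The factor $U_0(y)^{a-b}$ has mean $[b(b+1)/(a(a+1))]^y$, and it tilts the ratios at $1,\dots,y$ into $\Be(a,2)$ variables. Ratios beyond $y$ play no role. By Lemma \ref{lem:burke}(ii), the second factor then contributes $(a/b)^n$.

By linearity, $U^{a,b}=L^a+R^b$, where $L^a$ and $R^b$ start from $U_0\1_{y\le0}$ and $U_0\1_{y>0}$. For given $n$, put $Q^t(y)=L^t_n(y)/U^t_n(y)$. Then, for $y\le y'$ and $y\le n$,
\begin{equation}\label{eq:compare}
Q^t(y')\,\frac{U^t_n(y')}{U^t_n(y)}\le\frac{u_n(y')}{u_n(y)}\le\frac1{1-Q^t(y)}\,\frac{U^t_n(y')}{U^t_n(y)} .
\end{equation}
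The left inequality holds because $L^t_n/u_n$ is nonincreasing, by the monotonicity principle. For the right one, let $\bar U$ start from $\min(U_0^t,1)$. Then $u_n/\bar U_n$ is nonincreasing and $R^t\le\bar U\le U^t$.

\begin{lemma}\label{lem:exit}
Let $t\in[\lambda/2,2\lambda]$ and $0\le y\le n$, and let $\delta>0$ be small.
\begin{itemize}
\item If $y\le n\mathsf v(t+3\delta)$, then $\PP(1-Q^t(y)\ge e^{-1/\delta})\le2e^{-cn\delta^3}$.
\item If $y\ge n\mathsf v(t-3\delta)$, then $\PP(Q^t(y)\ge e^{-1/\delta})\le2e^{-cn\delta^3}$.
\end{itemize}
\end{lemma}

\begin{proof}
Couple the initial ratios so that they increase with their parameter. Then $R^b$ increases with $b$ and $L^a$ decreases with $a$. At the point $(n,y)$,
\[
1-Q^t\le\frac{R^{t+\delta}}{L^t+R^{t+\delta}}\le\frac{U^{t+2\delta,t+\delta}}{U^{t,t+\delta}} .
\]
The Cauchy--Schwarz inequality and \eqref{eq:EJS} give
\[
\EE\big[(1-Q^t)^{\delta/2}\big]^2\le\exp\Big(\int_{t+\delta}^{t+2\delta}F_{n,y}-\int_t^{t+\delta}F_{n,y}\Big).
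\]
In the first case $F'_{n,y}\le-cn\delta$ on $[t,t+2\delta]$, and Markov's inequality concludes. The second case follows in the same way from $Q^t\le U^{t-\delta,t-2\delta}/U^{t-\delta,t}$.
\end{proof}

\begin{lemma}\label{lem:local}
Fix $K>0$. Let $n\le M$, $n^{-1/3}\log M\le\delta\le1/\log M$ and $J=\{y:|y-vn|\le Kn\delta\}$. Put $a(y)=\log u_n(y)+\theta y$, $w=\lfloor\delta^{-2}\rfloor$ and $\eta=e^{-1/\delta}$. There are parameters $\lambda_\pm=\lambda\pm C\delta$ with the following properties.
\begin{itemize}
\item[(i)] W.o.p., for all $y\le y'$ in $J$, we have $Q^{\lambda_+}(y)\le\eta$ and
\[
(1-\eta)\frac{U_n^{\lambda_-}(y')}{U_n^{\lambda_-}(y)}\le\frac{u_n(y')}{u_n(y)}\le\frac1{1-\eta}\frac{U_n^{\lambda_+}(y')}{U_n^{\lambda_+}(y)} .
\]
\item[(ii)] W.o.p., $|a(y')-a(y)|\le C\delta|y'-y|+|y'-y|^{1/2}\log^2M$ for all $y,y'\in J$.
\item[(iii)] If $x\pm w\in J$, there is a two-sided Brownian motion $B$, on an extended space, such that w.o.p.
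\[
a(x+j)-a(x)\ge\varsigma B_j-C\delta|j|-\log^3M\qquad\text{for all }|j|\le w .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $n\delta^3\ge\log^3M$, (i) follows from \eqref{eq:compare} and Lemma \ref{lem:exit}. The processes $\log U_n^{\lambda_\pm}(y)+\theta y$ are random walks with drift $O(\delta)$, so Bernstein's inequality gives (ii).

For (iii), use $U^{\lambda_-}$ when $j>0$ and $U^{\lambda_+}$ when $j<0$. In the coupling of Lemma \ref{lem:two} these two one-sided walks are independent. Apply (KMT) to each of them. Replacing $\varsigma(\lambda_\pm)$ by $\varsigma$ costs $C\delta\max_{|j|\le w}|B_j|$, which is $O(\log M)$ w.o.p.
\end{proof}

\subsection{A resampling formula}

Lemma \ref{lem:local}(iii) will bound from above the probability that a given cell is important. For the lower bound we must create an important cell while controlling all the others.

Fix $n$ and $U=U^t$, and drop the index $n$. Let $\alpha$ and $\beta$ be the solutions for the weights $\check\omega$ started from $\1_{y=1}$ and $\1_{y\le0}$, taken at time $n$. By the monotonicity principle, $\alpha/(\alpha+\beta)$ is nondecreasing. Hence
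\[
\mathsf K(z,z')=\beta(z)\alpha(z')-\alpha(z)\beta(z')\ge0\qquad\text{for }z<z'.
\]
Let $\nu(z)=\nabla V(z)=V(z)(1-\rho(z))$, viewed as a measure on $\Z$.

At time $0$, $Du$ equals $1$ on $y\le0$ and $0$ on $y\ge2$. Lemma \ref{lem:burke}(iii) therefore gives $Du=\beta-\mu\alpha$ at time $n$, for some number $\mu$. Since $uV$ tends to $0$ at both ends, $\mu=\nu(\beta)/\nu(\alpha)$. Summing $\nabla(uV)$ up to $y$, we obtain
\begin{equation}\label{eq:rep}
u(y)=\frac{U(y)\,\Phi(y)}{\nu(\alpha)},\qquad \Phi(y)=\sum_{z\le y<z'}\mathsf K(z,z')\nu(z)\nu(z').
\end{equation}
The same argument applied to $L^t$ gives $Q^t(y)=\nu(\alpha\1_{>y})/\nu(\alpha)$.

By Lemma \ref{lem:burke}(i), $(\alpha,\beta)$ is independent of the ratios of $U$. Formula \eqref{eq:rep} is unchanged if $U$ is multiplied by a constant. Now take a window $W=[x-w,x+w]\subset[1,n]$ and replace the ratios $\rho(y)$, $x-w<y\le x+w$, by independent copies. We get $\widetilde U$, and \eqref{eq:rep} defines $\widetilde u$, which \emph{has the same law as} $u$. Put
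\[
S(j)=\log\frac{\widetilde U(x+j)}{\widetilde U(x)}+\theta j,\qquad|j|\le w .
\]
This walk depends only on the fresh ratios. Let $\Delta\ge1$. We call $S$ a \emph{tent} if $|S(j)+50\Delta|j|/w|\le\Delta$ for all $|j|\le w$. We call the original configuration \emph{regular at $x$} if:
\begin{itemize}
\item $Q^t(x-w)\le1/2$, and $1-\rho\ge e^{-\Delta}$ on $W$;
\item $\log U(y)+\theta y$ and $\log u(y)+\theta y$ both have oscillation at most $\Delta$ on $W$.
\end{itemize}

\begin{lemma}\label{lem:surgery}
If the configuration is regular at $x$ and $S$ is a tent, then
\[
\frac{\widetilde u(y)}{\widetilde u(x)}=\big(1+O(e^{-\Delta})\big)\frac{\widetilde U(y)}{\widetilde U(x)}\ \text{ for }|y-x|\le\frac w2,\qquad
\frac{\widetilde u(y)}{\widetilde u(x)}\le e^{-5\Delta}\frac{u(y)}{u(x)}\ \text{ for }|y-x|>\frac w2 .
\]
\end{lemma}

\begin{proof}
Let $\Phi_0$ be the sum in \eqref{eq:rep} over $z\le x-w$ and $z'>x+w$. We can write $\Phi(x+w)=\sum_{z\le x+w}\nu(z)\beta(z)\psi(z)$, where
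\[
\psi(z)=\nu(\alpha\1_{>x+w})-\frac{\alpha(z)}{\beta(z)}\,\nu(\beta\1_{>x+w})
\]
is nonnegative and nonincreasing. The inequality $\Phi(x-w)\ge0$ reads
\[
\frac{\nu(\beta\1_{\le x-w})}{\nu(\beta)}\ge1-Q^t(x-w),
\]
and the right side is at least $1/2$. It follows that $\Phi(x+w)\le2\Phi_0$. Since $\log\Phi$ oscillates by at most $2\Delta$ on $W$, we get $\max_W\Phi\le e^{3\Delta}\Phi_0$.

Normalise $\widetilde U$ by $\widetilde U(x-w)=U(x-w)$, and let $\Lambda(y)=(1-|y-x|/w)_+$. For every $y\in\Z$,
\[
\Big|\log\frac{\widetilde U(y)}{U(y)}-50\Delta\Lambda(y)\Big|\le3\Delta,\qquad
\widetilde\nu(y)\le e^{4\Delta-50\Delta\Lambda(y)}\nu(y).
\]
Moreover, $\widetilde\nu=\nu$ on $y\le x-w$ and $\widetilde\nu\ge e^{-3\Delta}\nu$ on $y>x+w$. Therefore
\[
\widetilde\Phi\le e^{8\Delta}\Phi,\qquad\widetilde\Phi(x)\ge e^{-3\Delta}\Phi_0\ge e^{-6\Delta}\max_W\Phi .
\]
For $|y-x|>w/2$, the quotient $u(y)/u(x)$ is thus multiplied by at most $e^{(-25+6+8+6)\Delta}=e^{-5\Delta}$.

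Let $|y-x|\le w/2$. A pair counted in exactly one of $\widetilde\Phi(x)$ and $\widetilde\Phi(y)$ has a point where $\Lambda\ge1/2$. Hence
\[
|\widetilde\Phi(y)-\widetilde\Phi(x)|\le e^{-17\Delta}\max_W\Phi\le e^{-11\Delta}\widetilde\Phi(x).\qedhere
\]
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Variance and full knowledge}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Let $W_i$ and $x_i$ be the weights and positions of the particles. The sum $\sum_iW_if_k(x_i)$ is a martingale through the replacements and the transitions. It starts at $p$ and ends at $\widehat p$. The transitions at step $k$ contribute $\mathbb E\sum_iW_i^2\,\Gamma_{k+1}(f_{k+1})(x_i)$ to its variance. The lower bound follows from
\[
\gamma_k(x)^2=\Big(\mathbb E\sum_{i:x_i=x}W_i\Big)^2\le n_k(x)\,\mathbb E\sum_{i:x_i=x}W_i^2 .
\]
For the branching algorithm this is an equality. The roundings are conditionally independent, with variance at most their mean. They therefore add at most $\gamma_k(x)f_k(x)^2/h_k(x)=p^2\pi_k(x)^2/n_k(x)$ for each cell.

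Finally, $\log(1/p)$ is the sum over $k$ of the means of $\log(f_{k+1}(X_{k+1})/f_k(X_k))$ under the conditioned law. Given $X_k=x$, Jensen's inequality bounds this mean by $\log(1+\sigma_k(x)^2/\pi_k(x)^2)\le\sigma_k(x)/\pi_k(x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:opt}]
Averaged over the medium, $X_M$ is binomial with parameter $1/2$. So $\EE p\le e^{-cM}$. Proposition \ref{prop:var} and the Cauchy--Schwarz inequality give
\[
\cW^{1/2}\ge\EE\sum\sigma_k(x)\ge\EE\log(1/p)\ge cM.
\]
Since $f_{k+1}$ is nondecreasing,
\[
P_{k+1}(f_{k+1}^2)(x)\le f_{k+1}(x+1)f_k(x)\le f_k(x)^2/\omega_{k,x}.
\]
Thus $\tau_k(x)\le\pi_k(x)\omega_{k,x}^{-1/2}$. As $\pi_k(x)$ is nondecreasing in $\omega_{k,x}$, we get $\EE\tau_k(x)\le2\EE\pi_k(x)$. Hence $\EE\cC\le N(2M+1)$ and $\EE\cV\le2M/N$.
\end{proof}

\subsection{Upper estimates on one level}

Fix a level $k$. By \eqref{eq:dual}, $u(x)=\mathbb P(X_k\ge x)$ and $u'(y)=f_{k+1}(m-y)$ are independent step solutions, at times $k$ and $k'=M-1-k$. They are independent of $\omega_{k,\cdot}$. We write $\EE'=\EE[\,\cdot\mid\cF_k]$, and similarly $\PP'$. Auxiliary variables attached to $u$ and to $u'$ are taken independent. The former are held fixed under $\EE'$, and the latter are integrated. Set
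\[
\Pi(x)=u(x)u'(m-1-x),\qquad p_-=\max_zu(z)u'(m-z),\qquad\chi(x)=\Pi(x)/p_-,
\]
\[
d(x)=\big(u(x)-u(x+1)\big)\big(u'(m-1-x)-u'(m-x)\big).
\]
The monotonicity of $f_{k+1}$ gives
\begin{equation}\label{eq:basic}
p_-\le p\le\sum_{x=0}^k\Pi(x),\qquad \tau_k(x)\le\frac{\Pi(x)}p\le\chi(x),\qquad
\sigma_k(x)^2=\omega_{k,x}(1-\omega_{k,x})\frac{d(x)^2}{p^2}.
\end{equation}
The probability $p$ is affine in $\omega_{k,x}$, with slope $d(x)\le\Pi(x)$. So $p\ge p_-+\omega_{k,x}d(x)$, and
\begin{equation}\label{eq:int}
\int_0^1\tau_k(x)^2\,d\omega_{k,x}\le\min\big\{\chi(x)^2,\ 1+\log(1+\chi(x))\big\}.
\end{equation}
Since $m\le M-1$, $p_-$ is at least a product of $M-1$ uniform variables. The right side of \eqref{eq:int} therefore has second moment $O(M^2)$.

Let $\ell=\min(k,k')$. We call the level \emph{extreme} if $\ell<e^{\sqrt{\log M}}$. There are $M^{o(1)}$ such levels. On each of them $\sigma_k$ vanishes except at $M^{o(1)}$ cells, all within distance $M^{o(1)}$ of $vk$. Hence
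\begin{equation}\label{eq:extreme}
\sum_x\EE\tau_k(x)^2\le M^{1+o(1)}\qquad\text{on extreme levels.}
\end{equation}
On the other levels we put
\[
\delta=\ell^{-1/3}\log M,\qquad w=\lfloor\delta^{-2}\rfloor,
\]
and we apply Lemma \ref{lem:local} with this $\delta$ to both $u$ and $u'$.

\begin{lemma}\label{lem:tube}
There is a constant $K_0$ such that the following holds on non-extreme levels, with $\cT_k=\{x:|x-vk|\le K_0\ell\delta\}$.
\begin{itemize}
\item[(i)] W.o.p., $\chi(x)\le e^{-\ell\delta^2}$ for all cells outside $\cT_k$.
\item[(ii)] Fix $q>0$. Let $x$ be within distance $w$ of $\cT_k$, let $\log^3M\le L\le\sqrt w$, and let $A_x(L)$ be the event $\{p_-\le e^Lu(x)u'(m-x)\}$. Then
\[
\EE\big[\PP'(A_x(L))^q\big]\le M^{o(1)}(w/L^2)^{-2\zeta(q)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $x_1=\lceil vk+K\ell\delta\rceil$ and $y_1=m-x_1$. Define $t,t'$ by $\mathsf v(t-3\delta)=x_1/k$ and $\mathsf v(t'+3\delta)=y_1/k'$. We have $x_1/k-y_1/k'\ge K\delta-2/\ell$. So $\theta(t)-\theta(t')\ge2\delta$ if the constant $K$ is large. By Lemma \ref{lem:exit} and \eqref{eq:compare}, w.o.p., for all $j\ge0$,
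\[
\chi(x_1+j)\le\frac{\Pi(x_1+j)}{u(x_1)u'(y_1)}\le4\,\frac{U^t_k(x_1+j)}{U^t_k(x_1)}\,\frac{U^{t'}_{k'}(y_1-j-1)}{U_{k'}^{t'}(y_1)} .
\]
The logarithm of the right side has mean at most $C-2\delta j$. By Bernstein's inequality, it is w.o.p.\ at most $-\delta j$ for all $\ell\delta\le j\le M$. The left of the tube is treated in the same way, exchanging the two inequalities of \eqref{eq:compare}. Take $K_0=K+2$.

(ii) Apply Lemma \ref{lem:local}(iii) to $u$ at $x$ and to $u'$ at $m-x$. Outside a negligible event, $A_x(L)$ implies
\[
\varsigma(B_t+B'_{-t})\le4L+C|t|/\sqrt w\qquad\text{for all real }|t|\le w .
\]
The two half-lines are independent. Brownian scaling and \eqref{eq:drift} in Appendix \ref{app:zeta} give the claim.
\end{proof}

By Lemma \ref{lem:local}(ii), w.o.p.\ $\chi(x)\le u'(m-1-x)/u'(m-x)\le e^{2\log^2M}$ on $\cT_k$. On this event, $\chi(x)\ge e^{-\log^2M}$ implies $A_x(\log^3M)$. So, for $x\in\cT_k$ and fixed $q>0$,
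\begin{equation}\label{eq:chi}
\EE\big[\PP'(\chi(x)\ge e^{-\log^2M})^q\big]\le M^{o(1)}\ell^{-4\zeta(q)/3}.
\end{equation}
By \eqref{eq:int}, $\EE'\tau_k(x)^2$ is at most $C\log^2M$ times this conditional probability, plus a term of negligible mean. For $0<q\le1$ we conclude that
\begin{equation}\label{eq:upper}
\EE\big[(\EE'\tau_k(x)^2)^q\big]\le M^{o(1)}\ell^{-4\zeta(q)/3}\ \text{ on }\cT_k,\qquad
\EE\tau_k(x)^2\ \text{ is negligible off }\cT_k .
\end{equation}
Note that $|\cT_k|=M^{o(1)}\ell^{2/3}$. Note also that a maximiser $x^*$ of $\Pi$ on $\{0,\dots,k\}$ satisfies $\chi(x^*)\ge1$. Hence $x^*\in\cT_k$ w.o.p.

\subsection{Thresholds decided on the fly}

\begin{proof}[Proof of Proposition \ref{prop:spectrum}]
The upper bound follows from \eqref{eq:upper}. For the lower bound put
\[
\Delta=\sqrt w\log^{1/4}M,\qquad w_0=\lceil\log^8M\rceil,\qquad w_1=\lfloor w/\log^2M\rfloor .
\]
We represent both $u$ and $u'$ by \eqref{eq:rep}, with $t=\lambda_+$.

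\emph{Step 1: the original configuration.} For $x$ within distance $w$ of $\cT_k$, let $\mathcal O_x$ be the following event: $u$ is regular at $x$, $u'$ is regular at $m-1-x$, and $\Pi(x^*)\le e^{2\Delta}\Pi(x)$.

Each window involved lies in one of $O(\log^3M)$ fixed intervals of length $4w$. On each interval, the walks of Lemma \ref{lem:local}(i) have oscillation at most $\Delta/2$ with probability at least $1-Ce^{-c\sqrt{\log M}}$. So, with probability $1-o(1)$, all the regularity conditions hold and $x^*\in\cT_k$. In that case $\mathcal O_x$ holds whenever $|x-x^*|\le w$. Therefore
\begin{equation}\label{eq:O}
\sum_x\PP(\mathcal O_x)\ge w .
\end{equation}

\emph{Step 2: the fresh ratios.} Resample $u$ around $x$ and $u'$ around $m-1-x$. Let $S$ and $S'$ be the fresh walks. Let $\mathcal E$ be the event that:
\begin{itemize}
\item $S$ and $S'$ are tents;
\item $S(j)+S'(-j)\le-\log^2M$ for $w_0\le|j|\le w$;
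\item on each side of each centre, the first $w_0$ fresh ratios are at most $1-1/w_0$.
\end{itemize}
We claim that
\begin{equation}\label{eq:E}
\EE[\PP'(\mathcal E)^q]\ge w^{-2\zeta(q)}M^{-o(1)} .
\end{equation}
The sides $j>0$ and $j<0$ are independent. It suffices to obtain $w^{-\zeta(q)}M^{-o(1)}$ for one of them. There we have two independent walks, with drift $O(\delta)$ and step variance $s^2=\varsigma(\lambda_+)^2$.

First require of each walk that its first $w_0$ ratios satisfy the third condition, that it stays in $[-w_0,w_0]$ up to time $w_0$, and that it is at most $-\sqrt{w_0}$ at that time. A ratio exceeds $1-r$ with probability $O(r^2)$. By the central limit theorem, these requirements have probability at least $c$.

Next, use (KMT) to couple the centred increments after time $w_0$ with $sB$ and $sB'$. The error is $O(\log^2M)$ w.o.p. Require that
\[
B_t+B'_t\le1-t/\sqrt{w_1}\qquad\text{for }t\le w_1 .
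\]
By \eqref{eq:drift}, the $q$-th moment of the conditional probability of this event is $w^{-\zeta(q)}M^{o(1)}$. Also, w.o.p., $|B|$ and $|B'|$ are at most $\sqrt w$ on $[0,w_1]$.

Finally, require of $B$, and likewise of $B'$, that
\[
-\sqrt w\le B_{w_1+t}-B_{w_1}+\frac{50\Delta\,t}{sw}\le\frac{\sqrt{w_1}}8\qquad\text{for }t\le w .
\]
Without the drift this has probability at least $c/\log M$. By the Cameron--Martin formula, the drift costs a factor no smaller than $e^{-C\sqrt{\log M}}$.

The three sets of requirements concern independent increments. We have
\[
\sqrt{w_0}\gg\log^2M,\qquad \delta\ll w_1^{-1/2},\qquad \delta\ll\Delta/w,\qquad\sqrt w\ll\Delta .
\]
So, outside a negligible event, the requirements imply the one-sided part of $\mathcal E$. Since $q\le1$, removing a negligible event changes the $q$-th moment negligibly. This proves \eqref{eq:E}.

\emph{Step 3: conclusion.} On $\mathcal O_x\cap\mathcal E$, Lemma \ref{lem:surgery} gives $\widetilde\Pi(y)\le2e^{-\log^2M}\widetilde\Pi(x)$ for all cells with $|y-x|\ge w_0$. Let $y$ maximise $\widetilde\Pi$ among the remaining cells. By the same lemma,
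\[
\sum_{z=0}^k\widetilde\Pi(z)\le3w_0\widetilde\Pi(y),\qquad\widetilde d(y)\ge\frac{\widetilde\Pi(y)}{4w_0^2}.
\]
The pair $(\widetilde u,\widetilde u')$ has the law of $(u,u')$, and the fresh ratios are independent of the original configurations. By \eqref{eq:basic} and $q\le1$,
\begin{align*}
\sum_{|y-x|<w_0}\EE\big[(\EE'\sigma_k(y)^2)^q\big]
&\ge\EE\Big[\Big(\EE'\sum_{|y-x|<w_0}\sigma_k(y)^2\Big)^q\Big]\\
&\ge cw_0^{-6}\,\EE[\PP'(\mathcal O_x)^q]\,\EE[\PP'(\mathcal E)^q]
\ge cw_0^{-6}\,\PP(\mathcal O_x)\,\EE[\PP'(\mathcal E)^q].
\end{align*}
Sum over $x$. Each $y$ is counted at most $2w_0$ times. By \eqref{eq:O} and \eqref{eq:E}, we obtain the lower bound $w^{1-2\zeta(q)}M^{-o(1)}$. Here $w=M^{2/3+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fly}]
(i) The proposed algorithm has $\cC\le NM^{5/3+o(1)}$. Use \eqref{eq:upper} with $q=1$ and $\zeta(1)=1/2$. Each non-extreme level contributes $M^{o(1)}/N$ to $\EE\cV$. On an extreme level, the cells of occupancy $N$ contribute at most $M^{1+o(1)}/N$, by \eqref{eq:extreme}. The other cells have $\sigma_k=0$ and contribute at most $M/N$. Hence $\cW\le M^{8/3+o(1)}$.

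Conversely, a deterministic occupancy gives $\cW^{1/2}\ge\sum(\EE\sigma_k(x)^2)^{1/2}$. Let $M/3\le k\le2M/3$. By Proposition \ref{prop:spectrum} and \eqref{eq:upper} with $q=1$,
\[
\sum_x(\EE\sigma_k(x)^2)^{1/2}\ge\frac{\sum_x\EE\sigma_k(x)^2}{\max_x(\EE\sigma_k(x)^2)^{1/2}}\ge M^{1/3-o(1)} .
\]
Summing over these levels gives $\cW\ge M^{8/3-o(1)}$.

(ii) On the fly, $\EE\cV\ge\sum\EE[\EE'\sigma_k(x)^2/n_k(x)]$. The Cauchy--Schwarz inequality and Proposition \ref{prop:spectrum} with $q=1/2$ give
\[
\cW^{1/2}\ge\sum\EE\big[(\EE'\sigma_k(x)^2)^{1/2}\big]\ge M^{1+\frac23(1-2\zeta(1/2))-o(1)}=M^{\kappa/2-o(1)} .
\]
For the rule \eqref{eq:best}, Proposition \ref{prop:var} gives $\cW^{1/2}\le1+\sum\EE[(\EE'\tau_k(x)^2)^{1/2}]$. By \eqref{eq:upper}, the non-extreme levels contribute at most $M^{\kappa/2+o(1)}$. By \eqref{eq:extreme} and the Cauchy--Schwarz inequality, the extreme levels contribute at most $M^{1+o(1)}$. This is smaller because $\kappa>2$.
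\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:typical}]
Let $\mathcal I$ be the set of cells where $\sigma_k(x)\ge e^{-\log^2M}$. By \eqref{eq:extreme}--\eqref{eq:upper} and Lemma \ref{lem:tube}(i), both $\EE|\mathcal I|$ and $\EE\sum\sigma_k(x)^2$ are at most $M^{1+o(1)}$. With $\zeta(2)=3/4$ and $\zeta(1)=1/2$, the same estimates give
\[
\sum\EE\big[\PP'((k,x)\in\mathcal I)^2\big]\le M^{2/3+o(1)},\qquad
\sum\PP((k,x)\in\mathcal I)^2\le M^{1/3+o(1)} .
\]
Put $b=2/3$ for an on-the-fly algorithm and $b=1/3$ for a prescribed occupancy. Let $\mathcal S$ be the set of cells $(k,x)$ such that
\[
n_k(x)\ge\cC_0M^{b-2+\eps/2}\qquad\text{and}\qquad\sum_{j\le k}\sum_yn_j(y)\le\cC_0.
\]
Then $|\mathcal S|\le M^{2-b-\eps/2}$. Membership of $(k,x)$ in $\mathcal S$ is $\cF_k$-measurable in the first case and deterministic in the second. Two applications of the Cauchy--Schwarz inequality give
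\[
\EE|\mathcal S\cap\mathcal I|\le M^{1-\eps/4+o(1)},\qquad\EE\sum_{\mathcal S\cap\mathcal I}\sigma_k(x)=o(M).
\]
Since $\EE p\le e^{-cM}$, Proposition \ref{prop:var} shows that $\sum_{\mathcal I\setminus\mathcal S}\sigma_k(x)\ge c'M$ with probability $1-o(1)$. Also $|\mathcal I|\le M^{1+\eps/4}$ with probability $1-o(1)$. If in addition $\cC\le\cC_0$, then
\[
(c'M)^2\le\cV\sum_{\mathcal I\setminus\mathcal S}n_k(x)\le\cV\,\cC_0\,M^{b-1+3\eps/4}.
\]
So $\cC_0\cV>M^{3-b-\eps}$.
\end{proof}

\subsection{Thresholds of fixed shape}

\begin{proof}[Proof of Theorem \ref{th:fixed}(i)]
Take $k=\lfloor M/2\rfloor$ and write $\phi=\phi_k$. Let
\[
G=\{0\le y\le k:\ \Pi(y)\ge e^{-2H}p\}.
\]
Then $x^*\in G$, and $G\subset\cT_k$ w.o.p.\ by Lemma \ref{lem:tube}(i). By Lemma \ref{lem:local}(i) and a union bound, the following holds with probability $1-o(1)$ for all $z$ within distance $3w$ of $\cT_k$:
\begin{equation}\label{eq:nice}
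\gamma_k(z)\ge\frac{u(z)}{2M},\qquad d(z)\ge\frac{\Pi(z)}{4M^2},\qquad\omega_{k,z}(1-\omega_{k,z})\ge\frac1M .
\end{equation}
We shall prove that, with probability $1-o(1)$ uniformly in $\phi$,
\begin{equation}\label{eq:starve}
\phi(y)\gamma_k(y)\le e^{-2H}\gamma_k(\phi)\qquad\text{for all }y\in G .
\end{equation}

This implies the theorem. Indeed, it gives $n_k(y)\le e^{-2H}\cC$ on $G$, whatever $r_k$ is. By \eqref{eq:basic} and \eqref{eq:nice}, $\sigma_k(x^*)^2\ge M^{-7}/16$. Hence $\cC\cV\ge e^{2H}M^{-7}/16\ge e^H$.

If $\cC\le e^H$, the probability that some particle makes a transition from $G$ at step $k$ is at most $Me^{-H}$. By the martingale property, the expectation of $\widehat p$ on the complementary event is at most $\sum_{y\notin G}\gamma_k(y)f_k(y)\le Me^{-2H}p$. Markov's inequality gives the second assertion.

To prove \eqref{eq:starve}, put $b=\lceil H^2\rceil$ and $L=H\log^3M$. Let $\mathcal G$ be the set of $x\in b\Z$ such that $[x,x+b)$ meets $\cT_k$. Both $|\mathcal G|$ and $w/L^2$ equal $M^{2\eps+o(1)}$. Define
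\[
\varphi(x)=\max_{x\le y<x+b}(\log\phi(y)-\theta y),\qquad a(y)=\log u(y)+\theta y .
\]
By Lemma \ref{lem:local}(ii), w.o.p., $a$ and its analogue for $u'$ oscillate by $O(H\log^2M)$ on every block involved. Work on this event and on \eqref{eq:nice}. Suppose that \eqref{eq:starve} fails at some $y\in[x,x+b)$ with $x\in\mathcal G$. Then $A_x(L)$ holds, because $y\in G$. The failure of \eqref{eq:starve} also gives the $\cF_k$-measurable event
\[
N_x=\big\{a(x+j)+\varphi(x+j)\le a(x)+\varphi(x)+L\ \text{ for all }j\in b\Z,\ |j|\le w\big\}.
\]
The probability that \eqref{eq:starve} fails is therefore at most
\begin{equation}\label{eq:CS}
o(1)+\Big(\sum_{x\in\mathcal G}\PP(N_x)\Big)^{1/2}\Big(\sum_{x\in\mathcal G}\EE\big[\PP'(A_x(L))^2\big]\Big)^{1/2}.
\end{equation}
By Lemma \ref{lem:tube}(ii) and $\zeta(2)=3/4$, the second sum is at most $M^{2\eps-3\eps+o(1)}$.

For the first sum, let $\bar B$ be one two-sided Brownian motion. Define
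\[
\bar N_x=\big\{\varsigma\bar B_{x+j}+\varphi(x+j)<\varsigma\bar B_x+\varphi(x)\ \text{ for all }j\in b\Z,\ L^2\le|j|\le w\big\}.
\]
The function $t\mapsto C\delta|t|+3L\min(1,|t|/L^2)$ has bounded Cameron--Martin norm on $[-w,w]$. So Lemma \ref{lem:local}(iii) and (CM) give $\PP(N_x)\le C_\eta P(\bar N_x)^{1-\eta}$, up to a negligible term, for every fixed $\eta\in(0,1)$.

The events $\bar N_x$ and $\bar N_{x'}$ are disjoint when $L^2\le|x-x'|\le w$. Hence at most $(L^2/b+1)\,O(\log^3M)=M^{o(1)}$ of them occur together. By H\"older's inequality, the first sum in \eqref{eq:CS} is at most $|\mathcal G|^\eta M^{o(1)}$. Taking $\eta=1/4$ shows that \eqref{eq:CS} tends to zero. No estimate depends on $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}(ii)]
Put $\epsilon=M^{-1/3}$ and $H_0=M^{1/3}\log^2M$. We have $u\le U^{a,b}$ for all $a,b$. Apply \eqref{eq:EJS} with $(a,b)=(\lambda+\epsilon,\lambda)$ if $0\le y\le vn$, and with $(a,b)=(\lambda,\lambda-\epsilon)$ if $vn<y\le n$. Taylor's formula gives, for $n\le M$,
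\[
\EE[u_n(y)^\epsilon]\le C\exp\big(\epsilon F_{n,y}(\lambda)-c_1\epsilon^2|y-vn|\big),\qquad c_1=\varsigma^2/2 .
\]
Thus, w.o.p., both step solutions in \eqref{eq:dual} satisfy
\begin{equation}\label{eq:tail}
u_n(y)\le\exp\big(n/\lambda-\theta y+H_0-c_1\epsilon|y-vn|\big)\qquad(n\le M,\ y\in\Z).
\end{equation}
The cases $y<0$ and $y>n$ are trivial.

We now bound $p=u_M(m)$ from below. Let $F=F_{M,m}(\lambda)$, $a=\lambda-c_2\epsilon$ and $b=\lambda+c_2\epsilon$. By the backward recursion,
\[
Z=\sum_x\gamma_M(x)U_0^{a,b}(m-x)
\]
has the law of $U^{a,b}_M(m)$. The negative moment in \eqref{eq:EJS} gives $Z\ge e^{F-H_0}$ w.o.p. If the constant $c_2$ is small, Bernstein's inequality gives, w.o.p.,
\[
U_0^{a,b}(z)\le\exp(-\theta z+c_1\epsilon|z|/2+H_0)\qquad(|z|\le M).
\]
By \eqref{eq:tail} and $\gamma_M\le u_M$, the terms with $|x-m|>M^{2/3}\log^3M$ contribute $o(e^{F-H_0})$ to $Z$. For the other terms, use Lemma \ref{lem:local}(ii) with $\delta=M^{-1/3}\log^3M$. It gives
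\[
u_M(x)\le p\,\exp\big(-\theta(x-m)+CM^{1/3}\log^6M\big).
\]
It follows that $p\ge\exp(F-M^{1/3}\log^7M)$ w.o.p. Since $F=-MI(v)+O(1)$, this and \eqref{eq:tail} also show that $\log(1/p)\sim MI(v)$.

For the algorithm \eqref{eq:LD}, inequality \eqref{eq:tail} now gives $n_k(x)\le Ne^{H_0}$ and
\[
\frac{\tau_k(x)^2}{n_k(x)}\le\frac{\gamma_k(x)f_{k+1}(x+1)^2}{h_k(x)p^2}\le\frac CN\exp\big(3H_0+2M^{1/3}\log^7M\big).
\]
There are at most $M^2$ cells, and Proposition \ref{prop:var} concludes.
\end{proof}

\section{The pursuit exponent of Section \ref{sec:fly}}\label{app:zeta}

\begin{proof}[Proof of Proposition \ref{prop:zeta}]
\emph{Existence.} Let $Y_{s,t}=P(B+B'\le0\text{ on }[s,t]\mid B)$. Harris's inequality states that bounded nonincreasing functions of a Brownian path are positively correlated. Applied to $B'$, it gives $Y_{1,st}\ge Y_{1,s}Y_{s,st}$ for $s,t\ge1$. Applied to $B$, together with scaling, it then gives
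\[
EY_{1,st}^q\ge EY_{1,s}^q\;EY_{1,t}^q .
\]
By subadditivity, $EY_{1,t}^q=t^{-\zeta(q)+o(1)}$ for some finite $\zeta(q)\ge0$. The same argument gives $EZ_t^q\ge EZ_1^q\,EY_{1,t}^q$. Restricting to $B_1\le0$ and $B'_1\le-1$ gives $EY_{1,1+t}^q\ge c\,EZ_t^q$. So $Z$ and $Y$ have the same exponent.

\emph{Integer values and upper bound.} The reflection principle gives $\zeta(1)=1/2$. The quantity $EZ_t^2$ is the probability that two Brownian motions with correlation $1/2$ stay below a constant. This is the survival probability of a planar Brownian motion in a wedge of angle $2\pi/3$. In a wedge of angle $\vartheta$, this probability is of order $t^{-\pi/(2\vartheta)}$ \citep{DB87}. Hence $\zeta(2)=3/4$. H\"older's inequality $EZ_t\le(EZ_t^{1/2})^{2/3}(EZ_t^2)^{1/3}$ then yields $\zeta(1/2)\le3/8$.

\emph{Lower bound.} Put $T=\log(t/4)$ and $G(X)=\int_2^{t/2}X_u\,u^{-3/2}du$. For a standard Brownian motion, $G$ is centred Gaussian with variance at most $4T$. Write $B=(X'-X)/\sqrt2$, where $X=-(B+B')/\sqrt2$ and $X'=(B-B')/\sqrt2$ are independent Brownian motions.

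Let $R$ be the norm of a three-dimensional Brownian motion. The Doob transform relating $R$ to killed Brownian motion gives, for $r>0$,
\[
E\big[e^{-rG(X)};\,X\ge0\text{ on }[1,t]\big]=E\Big[\frac{e^{-rG(R)}}{2R_1R_t}\Big]\le\frac C{\sqrt t}\,Ee^{-rG(R)} .
\]
For the inequality, condition on the three-dimensional path on $[2,t/2]$. Its positions at times $1$ and $t$ are then independent Gaussian vectors, with variances $1/2$ and $t/2$ per coordinate.

The variable $G(R)$ has mean $T\sqrt{8/\pi}$ and is $\sqrt{4T}$-Lipschitz for the Cameron--Martin norm. Gaussian concentration gives $Ee^{-rG(R)}\le\exp(-rT\sqrt{8/\pi}+2r^2T)$. Taking $r=s/\sqrt2$, we obtain
\[
\big(EY_{1,t}^{1/2}\big)^2\le E\big[Y_{1,t}e^{sG(B)}\big]\,Ee^{-sG(B)}
\le\frac C{\sqrt t}\exp\Big(-\frac{2sT}{\sqrt\pi}+4s^2T\Big).
\]
The choice $s=1/(4\sqrt\pi)$ gives $2\zeta(1/2)\ge1/2+1/(4\pi)$.
\end{proof}

We have also used the following variant. For fixed $q>0$ and fixed real $b$,
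\begin{equation}\label{eq:drift}
E\Big[P\big(B_u+B'_u\le1+bu/\sqrt t\ \text{ for all }u\le t\ \big|\ B\big)^q\Big]=t^{-\zeta(q)+o(1)} .
\end{equation}
Indeed, the shift $u\mapsto bu/\sqrt t$ has Cameron--Martin norm $|b|$ on $[0,t]$. Apply (CM) to $B'$, and then Jensen's inequality. The left side of \eqref{eq:drift} and $EZ_t^q$ are each at most a constant times the other raised to the power $1-\eta$. Let $\eta$ tend to zero.

\end{document}
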